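\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\ul}{\underline}
\newcommand{\re}{\operatorname{Re}}

\title{Two Mixed Precision $s$-step Lanczos Algorithms with Error Bounds Free of the Basis Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $s$-step Lanczos algorithm performs $s$ iterations per global reduction. Carson and Gergelits bounded the local errors of a mixed precision version by a multiple of $\eps\Gamma$, assuming $\eps\Gamma\ll1$, where $\eps$ is the working precision and $\Gamma$ is the condition number of the $s$-step bases. We give two variants that use the same two precisions and about twice as many matrix--vector products, and whose bounds do not contain $\Gamma$.

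The first needs no hypothesis on $\Gamma$ and allows every block size. It can perform $m$ iterations on any symmetric $n\times n$ matrix with $1+\lceil\log_2m\rceil$ reductions. Its Lanczos vectors are complex. Its errors are at most $\eps^{1/3}$ times a polynomial in $m$, $n$ and $1/\omega$, provided this bound is small compared with $1/m$, where $\omega$ is the smallest spectral component of the starting vector. For a random start, $1/\omega$ is polynomial in $n$ with high probability. A prescribed start can be randomly perturbed, and the exponent then becomes $1/10$.

The second variant is real and has errors of order $\eps$, with one reduction per $s$ iterations. It keeps a hypothesis of the form $\eps\Gamma\ll1$, for monomial or Chebyshev bases and with an additional polynomial factor in $s$.
\end{abstract}

\section{Introduction}
From a symmetric $n\times n$ matrix $A$ and a unit vector $v_1$, the Lanczos algorithm builds vectors $v_2,v_3,\dots$ and a tridiagonal matrix $T_m$ whose eigenvalues approximate those of $A$. In floating point arithmetic the vectors lose orthogonality. Paige \cite{P76} showed that three local errors nevertheless remain of the order of the unit roundoff $\eps$: the residual of the recurrence, the error in normalization, and the weighted inner product of consecutive vectors. The finite precision theory of the algorithm is built on these bounds.

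Every iteration requires inner products, which on a parallel machine are global reductions. An $s$-step method \cite{ChG} first generates a Krylov basis large enough for $s$ iterations and then obtains all the inner products from one Gram matrix. The condition number $\Gamma$ of this basis enters the local errors. The bounds are of order $\eps\Gamma^2$ in uniform precision \cite{CD}. Carson and Gergelits \cite[Theorem 4.2]{CG} reduced them to $\eps\Gamma$ by forming and applying the Gram matrix in precision $\eps^2$.

Two limitations remain. First, the hypothesis $\eps\Gamma\ll1$ restricts $s$. One isolated eigenvalue can make $\Gamma$ exponential in $s$ for every choice of basis polynomials, and the theorem then asks for a number of digits proportional to $s$. Second, the errors are amplified even when the hypothesis holds. In this work we address each limitation with one algorithm.

The main result, Theorem~\ref{thm:A}, removes the restriction on $s$. We add a small imaginary term of size $\tau$ to the first step, and we use the Lanczos polynomials already computed as the basis polynomials. Then $m$ iterations take at most $\lceil m/s\rceil+\lceil\log_2s\rceil$ reductions for any $s\le m$, and Paige's bounds hold, for complex Lanczos vectors, with errors $O(\tau)$. We need $m\tau$ to be small and $\tau\ge\mathrm{poly}(m,n,1/\omega)\,\eps^{1/3}$, where $\omega$ is the smallest spectral component of $v_1$. For a random starting vector, $3\log_2(1/\tau)+O(\log mn)$ bits of working precision thus suffice with high probability, whatever the block size and the spectrum.

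Theorem~\ref{thm:B} removes the amplification. Suppose that $\eps\Gamma$, for a monomial or Chebyshev basis, is small compared with an inverse polynomial in $s$ and $n$, and that Paige's usual restriction on $m$ holds. A second algorithm then has errors of order $\eps$ and uses $\lceil m/s\rceil+1$ reductions.

Both results are worst-case statements with large polynomial factors in their hypotheses. We report no experiments and make no claim about running times.

Section~\ref{sec:rel} reviews related work, and Section~\ref{sec:alg} fixes notation. Section~\ref{sec:loc} bounds the local errors in terms of the size of the coordinate vectors. Sections~\ref{sec:A} and~\ref{sec:B} present and analyze the two algorithms. Section~\ref{sec:eig} gives the consequences for eigenvalues, and Section~\ref{sec:con} lists open questions.

\section{Related work}\label{sec:rel}
Our conclusions have the form of Paige's theorem \cite{P76}, as carried over to $s$-step methods in \cite{CD,CG}. To our knowledge, the linear dependence on $\Gamma$ in \cite{CG} is the best previous bound of this type. Much other work reduces $\Gamma$ by using Newton or Chebyshev polynomials, often built from Ritz values found earlier in the run, or adapts $s$ to the observed conditioning \cite{BHR,C20,DA}. Carson and Ma \cite{CM} analyze the corresponding effect of basis conditioning on $s$-step GMRES.

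Greenbaum \cite{G} showed that a perturbed Lanczos run is an exact run for a larger matrix. Lemma~\ref{lem:nu} uses Chen's construction of such a matrix \cite{Chen}, which iterates an augmentation due to Paige \cite{P10}. Our addition is to identify the leading part of the backward error. The quadratic forms in Lemma~\ref{lem:K} are versions of classical invariants: the Wronskian of a three-term recurrence, and the Lax matrix of the discrete Neumann system (compare \cite{MV}).

The second algorithm borrows the shift and the repeated orthogonalization of shifted Cholesky QR \cite{F}, the idea of predicting a quantity and then recomputing it \cite{CC}, and the merging of consecutive reductions used in delayed reorthogonalization \cite{B}.

\section{The $s$-step Lanczos method}\label{sec:alg}
Unmarked norms are 2-norms. The matrix $A$ is real, symmetric, and scaled so that $\|A\|\le1$. The starting vector is real, with $|\|v_1\|^2-1|\le8\eps$. Other vectors of length $n$ may be complex, and $\iota$ denotes the imaginary unit. All recurrence coefficients and coordinates are real.

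An outer loop of length $k\le s$ uses a basis $Z=[Z_0,\dots,Z_k]$, in which each block has two columns. An underline deletes the last two columns of a matrix, or the last two entries of a vector. A \emph{recurrence matrix} is a real $(2k+2)\times2k$ matrix $\cH$ with $\cH_{jl}=0$ for $j>l+2$ and $\cH_{l+2,l}\ne0$. To \emph{generate} $Z$ from $Z_0$ and $\cH$ is to solve $A\ul Z=Z\cH$ column by column. This needs no inner products.

One reduction then gives $G=\re(Z^*Z)$. As in \cite{CG}, $G$ is formed in precision $\eps^2$. We write $\langle x,y\rangle$ for the result of computing $Gy$ in precision $\eps^2$, rounding it, and multiplying by $x^T$. Unless stated otherwise, all other operations use precision $\eps$.

\medskip\noindent\textbf{Algorithm 1 (inner loop).} Given $\beta_i$ and the coordinates $v_i',v_{i-1}'$ of $v_i,v_{i-1}$ in $Z$, repeat $k$ times:
\begin{enumerate}
\item $u'=\cH\ul{v_i'}-\beta_iv_{i-1}'$, \quad $\alpha_i=\langle v_i',u'\rangle$, \quad $w'=u'-\alpha_iv_i'$.
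\item $\beta_{i+1}=\langle w',w'\rangle^{1/2}$, \quad $v_{i+1}'=w'/\beta_{i+1}$, \quad $v_{i+1}=Zv_{i+1}'$, \quad $i\leftarrow i+1$.
\end{enumerate}

Initially $v_i'$ will be a nonzero multiple of $e_1$, and $v_{i-1}'$ will lie in the span of $e_1,e_2$. In the $j$th pass, the last nonzero entry of $w'$ is therefore entry $2j+1$. In particular $w'\neq0$, and the underline deletes only zeros.

\section{Local errors in mixed precision}\label{sec:loc}
We use the standard model of floating point arithmetic without underflow or overflow, and the usual bounds for products, substitution and Cholesky factorization \cite[Chapters 3, 8, 10]{H}. We assume $\|fl(Ax)-Ax\|\le\eps_A\|x\|$. If $A$ has at most $N$ nonzeros per row, then $\eps_A=O(N\||A|\|\eps)=O(n^{3/2}\eps)$. Put
\[
\hat\eps=\eps_A+s^{3/2}\eps,\qquad \bar\eps=\hat\eps+n^{1/2}\eps .
\]
The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants, and ``small'' means below a suitable absolute constant. No higher order terms are dropped.

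Consider real $\alpha_i$, positive $\beta_{i+1}$, and vectors satisfying
\begin{equation}\label{eq:rec}
\beta_{i+1}v_{i+1}=Av_i-\alpha_iv_i-\beta_iv_{i-1}+f_i,\qquad 1\le i\le m.
\end{equation}
Let $V_m=[v_1,\dots,v_m]$, and let $T_m$ be symmetric tridiagonal with diagonal $\alpha_1,\dots,\alpha_m$ and off-diagonal $\beta_2,\dots,\beta_m$. Let $R_m$ be the strictly upper triangular part of $V_m^*V_m$. We say that \emph{Paige's bounds hold with $\eps_0,\eps_1$} if, taking $\beta_1=0$,
\begin{gather*}
\|f_i\|\le\eps_1,\qquad \beta_{i+1}|v_i^*v_{i+1}|\le\eps_0,\qquad |\|v_{i+1}\|^2-1|\le\eps_0/2,\\
\bigl|\beta_{i+1}^2+\alpha_i^2+\beta_i^2-\|Av_i\|^2\bigr|\le2i(3\eps_0+2\eps_1),
\end{gather*}
and
\begin{equation}\label{eq:comm}
T_mR_m-R_mT_m=\beta_{m+1}V_m^*v_{m+1}e_m^T+H_m .
\end{equation}
Here $H_m=(h_{li})$ must be upper triangular, with $|h_{11}|\le\eps_0$, $|h_{ii}|\le2\eps_0$, $|h_{i-1,i}|\le\eps_0+2\eps_1$, and $|h_{li}|\le2\eps_1$ for $l\le i-2$. For real vectors these are the conclusions of \cite[Theorem 4.2]{CG} in our scaling. The first three imply the others, by Paige's argument, which we include.

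\begin{lem}\label{lem:P}
Suppose \eqref{eq:rec} holds with $\beta_1=0$, $\|f_i\|\le\kappa_1$, $\beta_{i+1}|v_i^*v_{i+1}|\le\kappa_0$, and $|\|v_l\|^2-1|\le\kappa_0$ for $1\le l\le m+1$. If $m(\kappa_0+\kappa_1)$ is small, then $|\alpha_i|,\beta_{i+1}\le1.1$, and Paige's bounds hold with $\eps_0=O(\kappa_0)$ and $\eps_1=O(\kappa_1)$.
\end{lem}

\begin{proof}
Let $\kappa=\kappa_0+\kappa_1$. Multiplying \eqref{eq:rec} by $v_i^*$ gives $\alpha_i\|v_i\|^2=v_i^*Av_i+O(\kappa)$, so $|\alpha_i|\le1.1$. Assume inductively that $\beta_l\le1.1$ for $l\le i$. Then $\beta_{i+1}\lesssim1$. Put
\[
g_i=\re(\beta_iv_i^*Av_{i-1})-\beta_i^2,\qquad r_i=\re(\beta_i\beta_{i+1}v_{i-1}^*v_{i+1}).
\]
Multiplying \eqref{eq:rec} by $\beta_iv_{i-1}^*$ and by $\beta_{i+1}v_{i+1}^*$ gives $r_i=g_i+O(\kappa)$ and $g_{i+1}=r_i+O(\kappa)$. Since $g_1=0$, both are $O(i\kappa)$. Hence $\beta_{i+1}^2\le(1+\kappa_0)\beta_{i+1}+O(i\kappa)$, and $\beta_{i+1}\le1.1$.

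Solving \eqref{eq:rec} for $Av_i$ gives $\|Av_i\|^2=\beta_{i+1}^2+\alpha_i^2+\beta_i^2+2r_i+O(\kappa)$. The matrix $H_m$ defined by \eqref{eq:comm} is upper triangular, with
\begin{equation}\label{eq:h}
\begin{aligned}
h_{ii}&=\beta_iv_{i-1}^*v_i-\beta_{i+1}v_i^*v_{i+1},\\
h_{li}&=f_l^*v_i-v_l^*f_i+(T_m)_{li}(\|v_l\|^2-\|v_i\|^2)\qquad(l<i).
\end{aligned}
\end{equation}
The first formula is immediate, and the second follows by equating $V_m^*AV_m$ with its adjoint. They give the remaining bounds.
\end{proof}

The next lemma is the local analysis of \cite{CG}, with $\Gamma$ replaced by the size of the coordinates that actually occur. If $\|\cH\|\le4$, then $\|\cH\|_F\lesssim s^{1/2}$, so a generated basis satisfies
\begin{equation}\label{eq:F}
A\ul Z=Z\cH+F,\qquad \|F\|_F\lesssim\hat\eps\|Z\|_F .
\end{equation}

\begin{lem}\label{lem:step}
Let $\|\cH\|\le4$, $\|Z\|_F\le\zeta$, and $\varrho=\zeta\chi$ with $\zeta,\chi\ge1$. Assume that
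\[
\kappa_0=s\eps\varrho+n\eps^2\varrho^2\quad\text{and}\quad\kappa_1=\hat\eps\varrho
\]
are small. Suppose that $\beta_i\le2$, $\|v_{i-1}\|\le2$, $|\|v_i\|^2-1|\lesssim\kappa_0$, and
\begin{equation}\label{eq:coord}
\|v_l'\|\le\chi,\qquad\|v_l-Zv_l'\|\lesssim s\eps\varrho
\end{equation}
for $l=i-1,i$. Let $w=Zw'$, evaluated exactly.
\begin{enumerate}
\item[(a)] We have $w=Av_i-\alpha_iv_i-\beta_iv_{i-1}+O(\kappa_1)$ and $\re(v_i^*w)=O(\kappa_0)$.
\item[(b)] If $\|w'\|\le\frac12\chi\|w\|$, then $\beta_{i+1}>0$, \eqref{eq:coord} holds for $l=i+1$, $|\|v_{i+1}\|^2-1|\lesssim\kappa_0$, and $\beta_{i+1}v_{i+1}=w+O(s\eps\varrho)$.
\end{enumerate}
The constants in (b) do not depend on those in the hypotheses, so they do not grow from step to step.
\end{lem}

\begin{proof}
Before rounding, the computed $Gy$ equals $\re(Z^*Zy)+O((n+s)\eps^2\zeta^2\|y\|)$. Therefore
\begin{equation}\label{eq:ip}
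|\langle x,y\rangle-\re((Zx)^*Zy)|\lesssim s\eps\zeta\|x\|\|Zy\|+(n+s)\eps^2\zeta^2\|x\|\|y\|.
\end{equation}
We have $\|u'\|\lesssim\chi$, and the rounding error in $u'$ is $O(s^{3/2}\eps\chi)$. By \eqref{eq:F}, $Zu'=Av_i-\beta_iv_{i-1}+O(\kappa_1)$, which has norm $O(1)$. By \eqref{eq:ip}, $\alpha_i=\re(v_i^*Zu')+O(\kappa_0)=O(1)$. Since $w=Zu'-\alpha_iv_i+O(s\eps\varrho)$, part (a) follows, and $\|w\|\lesssim1$.

In (b), $w\ne0$ because $w'\ne0$, and \eqref{eq:ip} gives $\beta_{i+1}^2=\|w\|^2(1+O(\kappa_0))$. Hence $\|v_{i+1}'\|\le\chi$. The division and the multiplication by $Z$ then give \eqref{eq:coord} and $v_{i+1}=w/\beta_{i+1}+O(s\eps\varrho)$.
\end{proof}

\section{An $s$-step Lanczos method with unrestricted block size}\label{sec:A}
Let $T_{k+1,k}$ be $T_k$ with the row $\beta_{k+1}e_k^T$ appended. It defines the Lanczos polynomials
\[
p_{-1}=0,\qquad p_0=1,\qquad \beta_{j+1}p_j=(x-\alpha_j)p_{j-1}-\beta_jp_{j-2}\quad(1\le j\le k).
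\]
Once $k$ steps are complete, these polynomials can generate a basis for $k$ further steps. The block length therefore doubles until it reaches $s$.

\medskip\noindent\textbf{Algorithm 2.} Given $\tau>0$, set $i=1$, $\beta_1=\tau$ and $v_0=\iota v_1$. While $i\le m$:
\begin{enumerate}
\item If $i=1$, set $k=1$ and $\cH=[0,1]^T\otimes I_2$. Otherwise set $k=\min\{s,\,i-1,\,m-i+1\}$ and $\cH=T_{k+1,k}\otimes I_2$.
\item Generate $Z$ from $Z_0=[v_i,v_{i-1}]$ and $\cH$, and form $G$ (one reduction).
\item Run Algorithm 1 from $v_i'=e_1$ and $v_{i-1}'=e_2$.
\end{enumerate}

In Paige's bounds, where $\beta_1=0$, the term $\iota\tau v_1$ is counted as part of the error $f_1$. Define
\[
\omega=\min_\lambda\|\Pi_\lambda v_1\|/\|v_1\|,
\]
where $\lambda$ ranges over the distinct eigenvalues of $A$ and $\Pi_\lambda$ is the spectral projector.

\begin{thm}\label{thm:A}
There are absolute constants $C,c>0$ with the following property. Let $A$ be real symmetric with $\|A\|\le1$, let $1\le s\le m$ and $\omega>0$, and assume
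\begin{equation}\label{eq:hypA}
C\,m^{5/2}\omega^{-7/3}\,\bar\eps^{\,1/3}\le\tau\le c/m .
\end{equation}
Then Algorithm 2 completes $m$ steps without breakdown. It uses at most $\lceil m/s\rceil+\lceil\log_2s\rceil$ reductions and $4m$ products of $A$ with real vectors. The computed real matrix $T_m$ and complex vectors $v_i$ satisfy Paige's bounds with $\eps_0=\eps_1=C\tau$.
\end{thm}

\begin{cor}\label{cor:A}
Let $n\ge3$, $0<\gamma<1$ and $\tau\le c/m$, and let $g$ be uniform on the real unit sphere. Put $\Theta=c'\gamma^7m^{-15/2}n^{-21/2}$, with $c'$ a small absolute constant. The conclusions of Theorem~\ref{thm:A} hold with probability at least $1-\gamma$ in each of these cases:
\begin{enumerate}
\item[(i)] $v_1$ is $g$ rounded to working precision, and $\bar\eps\le\Theta\tau^3$;
\item[(ii)] $v_1$ is $(v+\tau g)/\|v+\tau g\|$ rounded to working precision, for a prescribed real unit vector $v$, and $\bar\eps\le\Theta\tau^{10}$.
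\end{enumerate}
\end{cor}

\begin{proof}
For a unit vector $z$, the density of $z^Tg$ is at most $\sqrt n/2$. Take a union bound over an eigenbasis, and note that rounding moves $v_1$ by at most $\eps$. With probability at least $1-\gamma$ we get $\omega\gtrsim\gamma n^{-3/2}$ in case (i) and $\omega\gtrsim\tau\gamma n^{-3/2}$ in case (ii). Then \eqref{eq:hypA} holds.
\end{proof}

\paragraph{Remarks}
Taking $s=m$ gives $1+\lceil\log_2m\rceil$ reductions. As for other $s$-step methods, an outer loop stores $O(s)$ vectors and spends $O(ns^2)$ operations on its Gram matrix.

No choice of polynomials would give such a result through \cite{CG}. There the basis is $\mathcal Y=[\mathcal V,\mathcal U]$, whose halves span the Krylov spaces of dimension $s+1$ of $v=v_i$ and $u=Av_i-\beta_iv_{i-1}$, and $\Gamma=\|\mathcal Y^+\|\,\||\mathcal Y|\|$. Let $1$ be a simple eigenvalue of $A$ with unit eigenvector $z$, and let the other eigenvalues lie in $[-\frac12,\frac12]$. Suppose $\|v\|,\|u\|\le2$ and $|z^Tv|,|z^Tu|\ge t$. The vectors $\mathcal Va=A^sv/z^Tv$ and $\mathcal Ub=A^su/z^Tu$ have norm at least one and differ by at most $2^{2-s}/t$. Hence $\Gamma\ge2^{s-2}t$.

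Accordingly, we do not show that the basis is well conditioned. We show that the Lanczos vectors have small coordinates in it.

\subsection{Proof of Theorem~\ref{thm:A}}
Put $\phi=\tau\omega^2$. A \emph{run with error $\eta$} is a solution of \eqref{eq:rec} for at most $m$ steps, with $\beta_1=\tau$ and $v_0=\iota v_1$, in which every $\|f_i\|$, $|\re(\beta_{i+1}v_i^*v_{i+1})|$ and $|\|v_l\|^2-1|$ is at most $\eta$. We always require
\begin{equation}\label{eq:eta}
\eta\le c_1\phi^2/m^5
\end{equation}
for a small absolute constant $c_1$. Multiply \eqref{eq:rec} by $v_i^*$ and take imaginary parts. Together with the bounds on the real parts, this gives
\begin{equation}\label{eq:flux}
\beta_{i+1}v_i^*v_{i+1}=\beta_iv_{i-1}^*v_i+O(\eta)=-\iota\tau+O(i\eta).
\end{equation}
Thus Lemma~\ref{lem:P} applies to every run, with $f_1$ replaced by $f_1-\iota\tau v_1$ and with $\kappa_0,\kappa_1=O(\tau)$. In particular $|\alpha_i|,\beta_i\le1.1$. For the error bounds it suffices to show that Algorithm 2 produces a run.

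Dividing each $v_i$ by its norm leaves the coefficients unchanged and multiplies $\eta$ by at most a constant. In Lemmas~\ref{lem:nu} and~\ref{lem:K} we therefore assume $\|v_i\|=1$, and we write $v=v_1$. Define
\[
\Lambda=\bigcup\Bigl\{\operatorname{spec}(A+tvv^T):\ |t|\le2\tau\cos\frac{\pi}{m+2}\Bigr\}.
\]
We first show that the basis polynomials are orthonormal on a set very close to $\Lambda$. We then show that solutions of the recurrence remain bounded on that set.

\begin{lem}\label{lem:nu}
For a run of at least $k$ steps, $p_0,\dots,p_k$ are orthonormal with respect to a finitely supported measure $\nu$ whose support lies within $O(m^{5/2}\eta)$ of $\Lambda$.
\end{lem}

\begin{proof}
Let $V=V_{k+1}$ and $R=R_{k+1}$. Let $T$ be symmetric of order $k+1$, with first $k$ columns $T_{k+1,k}$. Write $\doteq$ for equality of the first $k$ columns. This relation is preserved by any multiplication on the left, and by upper triangular multiplication on the right.

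Following \cite{P10,Chen}, put
\[
D=(I+R)^{-1},\qquad S=I-D,\qquad Q_r=VDS^r\quad(r\ge0).
\]
From $V^*V=I+R+R^*$ we get $Q_0^*Q_0=I-S^*S$. Thus $\|S\|\le1$, $\|Q_0\|\le1$ and $\|D\|\le2$. Since $S^{k+1}=0$, the matrix $Q$ obtained by stacking $Q_0,\dots,Q_k$ has orthonormal columns. Also $Se_1=0$ and $Q_0e_1=v$. The first row of $V^*V$ is that of $I+R$, so $v^TQ_r=e_1^TS^r$.

Apply \eqref{eq:comm} and \eqref{eq:h} with $f_1-\iota\tau v$ in place of $f_1$, and use \eqref{eq:flux} on the diagonal. This gives
\[
TR-RT\doteq\iota\tau e_1e_1^T(I+R)+O(k\eta).
\]
Multiplying by $D$ on both sides gives $TS-ST=DT-TD\doteq\iota\tau e_1e_1^T+O(k\eta)$. Since $Se_1=0$, telescoping gives
\[
TS^r-S^rT\doteq\iota\tau e_1e_1^TS^{r-1}+O(k^2\eta)\qquad(1\le r\le k).
\]
The recurrence reads $AV\doteq VT+\iota\tau ve_1^T+O(k^{1/2}\eta)$, and so
\[
AQ_0\doteq Q_0T-\iota\tau ve_1^TS+O(k^{3/2}\eta).
\]
Multiply on the right by $S^r$. With $Q_{-1}=Q_{k+1}=0$ we obtain
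\[
AQ_r+\iota\tau vv^T(Q_{r+1}-Q_{r-1})\doteq Q_rT+O(k^2\eta)\qquad(0\le r\le k).
\]

Let $\Omega$ be the Hermitian tridiagonal matrix of order $k+1$ with zero diagonal and superdiagonal entries $\iota$. Its eigenvalues are $2\cos(l\pi/(k+2))$ for $1\le l\le k+1$. Hence $\tilde A=I\otimes A+\tau\Omega\otimes vv^T$ has spectrum in $\Lambda$.

Let $P$ consist of the first $k$ columns of $Q$. We have shown that $E=\tilde AP-QT_{k+1,k}$ has norm $O(k^{5/2}\eta)$. The matrix $P^*E=P^*\tilde AP-T_k$ is Hermitian, and so is
\[
\Delta=EP^*+PE^*-P(P^*E)P^* .
\]
Moreover $\|\Delta\|\le3\|E\|$ and $(\tilde A-\Delta)P=QT_{k+1,k}$. The orthonormal columns of $Q$ are therefore $p_j(\tilde A-\Delta)Qe_1$. Take for $\nu$ the spectral measure of $\tilde A-\Delta$ at $Qe_1$.
\end{proof}

\begin{lem}\label{lem:form}
Let $M_1,\dots,M_N$ be real $2\times2$ matrices of determinant $\pm1$. Let $\cL_1,\dots,\cL_{N+1}$ be real symmetric, with
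\[
\|\cL_l\|\le a,\qquad\det\cL_1\ge d^2>0,\qquad\|\cL_{l+1}-M_l^T\cL_lM_l\|\le e .
\]
If $6Nae\le d^2$, then $\|M_j\cdots M_l\|\le2a/d$ for all $j\le l$.
\end{lem}

\begin{proof}
Since $d\le a$, we have $e\le a$. Consecutive determinants thus differ by at most $2ae+e^2\le3ae$, and all are at least $d^2/2$. Each $\cL_l$ is therefore definite, with eigenvalues of modulus between $d^2/(2a)$ and $a$. It follows that
\[
|y^TM_l^T\cL_lM_ly|\le(1+2ae/d^2)\,|y^T\cL_{l+1}y|
\]
for every real $y$. Chaining these inequalities gives $\frac{d^2}{2a}\|M_j\cdots M_ly\|^2\le2a\|y\|^2$.
\end{proof}

For real $x$ define
\[
\Psi_i(x)=\begin{bmatrix}1&x-\alpha_i\\0&-1\end{bmatrix},\qquad
\Psi_i'=\begin{bmatrix}0&\beta_{i+1}\\\beta_{i+1}^{-1}&0\end{bmatrix},\qquad
\Phi_i(x)=\Psi_i(x)\Psi_i'.
\]
Let $K(x)\ge1$ be the largest of the norms $\|\Phi_j(x)\cdots\Phi_l(x)\|$ over all steps $j\le l$ of the run. The recurrence
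\begin{equation}\label{eq:scalar}
\beta_{i+1}\pi_{i+1}=(x-\alpha_i)\pi_i-\beta_i\pi_{i-1}+\xi_i
\end{equation}
can be written as $(\pi_{i+1},\beta_{i+1}\pi_i)=(\pi_i,\beta_i\pi_{i-1}-\xi_i)\Phi_i(x)$. Its solutions thus satisfy
\begin{equation}\label{eq:vc}
|\pi_{l+1}|\le K(x)\Bigl(|\pi_j|+\beta_j|\pi_{j-1}|+\sum_{i=j}^l|\xi_i|\Bigr).
\end{equation}
Also $\Phi_i(x')=(I+(x-x')e_1e_2^T)\Phi_i(x)$. Expanding the products gives $K(x')\le K(x)(1+K(x)|x-x'|)^m$, so
\begin{equation}\label{eq:move}
K(x')\le3K(x)\qquad\text{if }\ mK(x)|x-x'|\le1 .
\end{equation}

\begin{lem}\label{lem:K}
For every run and every eigenvalue $\lambda$ of $A$, we have $K(\lambda)\lesssim1/\phi$ and $|p_j(\lambda)|\le2/\omega$. On the support of the measure $\nu$ in Lemma~\ref{lem:nu}, we have $K(x)\lesssim m^2/\phi$.
\end{lem}

\begin{proof}
Put $X_i=[v_i,\beta_iv_{i-1}]$ and $X_i'=[v_i,\beta_{i+1}v_{i+1}]$. Then $X_1=[v,\iota\tau v]$, and
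\begin{equation}\label{eq:X}
X_i'=X_i\Psi_i(x)+\bigl(f_i-(x-A)v_i\bigr)e_2^T,\qquad X_{i+1}=X_i'\Psi_i'.
\end{equation}
We apply Lemma~\ref{lem:form} to the matrices $\Psi_1,\Psi_1',\Psi_2,\dots$ and the forms $\cL(X_1),\cL(X_1'),\cL(X_2),\dots$, for two choices of $\cL$.

\emph{At an eigenvalue.} Let $x=\lambda$, and let $z$ be a real unit eigenvector with $|z^Tv|\ge\omega$. Take $\cL(X)=\re(X^*zz^TX)$. Then $\cL(X_1)=(z^Tv)^2\operatorname{diag}(1,\tau^2)$. Since $z^T(\lambda-A)=0$, the lemma applies with $a\lesssim1$, $d=\phi$ and $e\lesssim\eta$. It gives $K(\lambda)\le C_1/\phi$ for an absolute constant $C_1\ge1$.

The sequence $\re(z^Tv_{j+1})-p_j(\lambda)z^Tv$ solves \eqref{eq:scalar} with zero initial values and $\xi_i=O(\eta)$. By \eqref{eq:vc} it is $O(m\eta/\phi)$, which is at most $1$. Hence $|p_j(\lambda)|\le2/\omega$.

\emph{At a point $x\in\Lambda$.} Put $h=\phi/(C_1m)$. If $x$ is within $h$ of an eigenvalue of $A$, then $K(x)\le3C_1/\phi$ by \eqref{eq:move}. Otherwise $B=(x-A)^{-1}$ has norm at most $1/h$, and we take
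\[
\cL(X)=\re(X^*BX)+\tfrac12\Sigma,\qquad\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Since $\Psi_i'^T\Sigma\Psi_i'=\Sigma$, we have $\cL(X_{i+1})=\Psi_i'^T\cL(X_i')\Psi_i'$ exactly.

For the other half-step, let $b=x-\alpha_i$ and $y=bv_i-\beta_iv_{i-1}$, so that $X_i\Psi_i=[v_i,y]$. Both $\re(v_i^*y)$ and $v_i^*(x-A)v_i$ equal $b+O(\eta)$. The second column of $X_i'$ is $y-B^{-1}v_i+f_i$. Expanding gives
\[
\re(X_i'^*BX_i')=\Psi_i^T\re(X_i^*BX_i)\Psi_i-\begin{bmatrix}0&1\\1&b\end{bmatrix}+O(\eta/h).
\]
On the other hand,
\[
\tfrac12\Sigma-\tfrac12\Psi_i^T\Sigma\Psi_i=\begin{bmatrix}0&1\\1&b\end{bmatrix}.
\]
Adding these shows that $\cL(X_i')=\Psi_i^T\cL(X_i)\Psi_i+O(\eta/h)$.

The point $x$ is an eigenvalue of some $A+tvv^T$ but not of $A$, so $v^TBv=1/t$. Consequently
\[
\det\cL(X_1)=\frac{\tau^2}{t^2}-\frac14\ge\frac14\tan^2\frac{\pi}{m+2}\ge\frac1{4m^2}.
\]
We may take $a\lesssim1/h$, $e\lesssim\eta/h$, $d=1/(2m)$ and $N\le2m$. The hypothesis of Lemma~\ref{lem:form} holds by \eqref{eq:eta}, and we get $K(x)\lesssim m/h\lesssim m^2/\phi$.

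Finally, \eqref{eq:move} extends this bound from $\Lambda$ to the support of $\nu$. Indeed $m\cdot(m^2/\phi)\cdot m^{5/2}\eta\le c_1m^{1/2}\phi$ is small.
\end{proof}

We now show by induction on the steps that Algorithm 2 produces a run. Set
\[
\zeta=C_2m^{1/2}/\omega,\qquad\chi=C_3m^2/\phi,\qquad\eta=C_4\bar\eps\zeta\chi .
\]
The constants $C_2,C_3,C_4$ are large, and $C$ in \eqref{eq:hypA} is chosen after them. Then \eqref{eq:hypA} implies \eqref{eq:eta}. In Lemma~\ref{lem:step} we have $\kappa_0+\kappa_1\lesssim\bar\eps\zeta\chi$, so the errors in that lemma are at most $\eta$. The induction hypothesis is that the completed steps form a run with error $\eta$ and satisfy the conclusions of Lemma~\ref{lem:step}(b).

In the first outer loop, $\|Z\|_F\le3$ and $\|w'\|\lesssim1$. Lemma~\ref{lem:step}(a) gives $\operatorname{Im}(v_1^*w)=-\tau+O(\eta)$. Thus $\|w\|\ge\tau/2$, and part (b) applies.

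Consider a later outer loop, of length $k$. Here $\|\cH\|\le3.3$. In an eigenbasis of $A$, the differences $Z_j-p_j(A)Z_0$ solve \eqref{eq:scalar} with zero initial values, forced by the blocks of $F$. By \eqref{eq:F}, \eqref{eq:vc} and Lemma~\ref{lem:K},
\[
\|Z\|_F\lesssim m^{1/2}/\omega+(m\hat\eps/\phi)\|Z\|_F .
\]
The last coefficient is small, so $\|Z\|_F\le\zeta$.

Now consider step $i$ of this loop. Lemma~\ref{lem:step}(a) and \eqref{eq:flux} give $\|w\|\ge\tau/2$. Extend the run provisionally by the computed $\alpha_i$ and the exact quantities $\|w\|$ and $w/\|w\|$. By part (a), the extension is a run with error $\eta$. Its first $k$ steps are those that define $\cH$. Apply Lemmas~\ref{lem:nu} and~\ref{lem:K} to it.

Identify a coordinate vector $y\in\mathbb R^{2k+2}$ with the pair of polynomials
\[
\Bigl(\sum_{j=0}^ky_{2j+1}p_j,\ \sum_{j=0}^ky_{2j+2}p_j\Bigr).
\]
Then $\|y\|$ is the $L^2(\nu)$ norm of the pair, and $\cH$ acts as multiplication by $x$. The computed coordinate vectors of the loop, followed by $w'/\|w\|$, therefore solve \eqref{eq:scalar} with the coefficients of the extended run. The initial pairs are $(1,0)$ and $(0,1)$. The forcing terms are the rounding errors in the coordinate updates, and each has norm $O(s^{3/2}\eps\chi)$. Applying \eqref{eq:vc} at each point of the support of $\nu$ and taking norms gives
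\[
\frac{\|w'\|}{\|w\|}\lesssim\frac{m^2}{\phi}\bigl(1+ms^{3/2}\eps\chi\bigr)\le\frac{2m^2}{\phi}.
\]
The implied constant does not depend on $C_3$, so the ratio is at most $\chi/2$ when $C_3$ is large. Lemma~\ref{lem:step}(b) now shows that the step actually computed extends the run. This completes the induction.

It remains to count. The first $1+\lceil\log_2s\rceil$ loops complete at least $s$ steps, and at most $\lceil m/s\rceil-1$ loops follow. A loop of length $k$ multiplies $A$ by $2k$ complex vectors. This proves Theorem~\ref{thm:A}.\qed

\section{An $s$-step Lanczos method with errors of order $\eps$}\label{sec:B}
When $\Gamma$ is moderate, $\eps\Gamma$ is smaller than the bound of Theorem~\ref{thm:A}. For this range we use a Gram matrix to predict the recurrence of an orthonormal basis, and then generate that basis afresh. The prediction for the next outer loop shares the reduction of the current one.

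The \emph{Chebyshev sequence} of a matrix $M$ from a two-column block $X_0$ is $X=[X_0,\dots,X_s]$, where $X_{j+1}=2MX_j-X_{j-1}$ and $X_{-1}=0$. Thus $X_j=U_j(M)X_0$, with $U_j$ the Chebyshev polynomial of the second kind. Let $J$ be symmetric tridiagonal of order $s+1$, with zero diagonal and off-diagonal entries $\frac12$. Put $\mathcal J=J\otimes I_2$ and $\cB=\ul{\mathcal J}$, so that $M\ul X=X\cB$. For an upper triangular matrix $\cR$, let $\cR_0$ and $\cR_1$ be its leading blocks of orders $2$ and $2s$.

\medskip\noindent\textbf{Algorithm 3.} Given $\delta>0$, set $i=1$, $\beta_1=0$, $v_0=0$ and $L=I$. Compute the Chebyshev sequence $W$ of $A$ from $[v_1,0]$, and form $G_W=W^TW$ in precision $\eps^2$. Repeat until $m$ steps are complete:
\begin{enumerate}
\item Compute the upper triangular Cholesky factor $\cR$ of $L^TG_WL+\delta^2I$, all in precision $\eps^2$, and round it to precision $\eps$.
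\item Solve $\cH\cR_1=\cR\cB$ and $Z_0\cR_0=[v_i,v_{i-1}]$ by substitution. Generate $Z$ from $Z_0$ and $\cH$.
\item Compute the Chebyshev sequence $N$ of $A$ from $Z_s$. Set $W=[\ul Z,N]$ and form $G_W=W^TW$ in precision $\eps^2$ (one reduction). Its leading block is $G$.
\item Run Algorithm 1 with $k=s$ from $v_i'=\cR e_1$ and $v_{i-1}'=\cR e_2$.
\item Let $\cH_1$ be the first $2s$ rows of $\cH$ and $\cH_2$ the last two, and let $I_j^\circ=e_{j+1}\otimes I_2$. Compute the Chebyshev sequence $L$ of
\[
\mathcal K=\begin{bmatrix}\cH_1&0\\ I_0^\circ\cH_2&\mathcal J\end{bmatrix}
\]
from the final pair $[v_i',v_{i-1}']$, padded with zeros.
\end{enumerate}

To state the hypothesis, fix polynomials $\psi_j$ of degree $j$ with $\psi_0=1$ and $|\psi_j|\le1$ on $[-1,1]$. Monomials and Chebyshev polynomials of the first kind are examples. For an outer loop starting at $i>1$, let $\mathcal Y$ have the exact columns $\psi_j(A)v_i$ and $\psi_j(A)(Av_i-\beta_iv_{i-1})$, $0\le j\le s$. For $i=1$, take the columns $\psi_j(A)v_1$, $0\le j\le s+1$. These are the bases of \cite{CG}, formed at the vectors of the present run. Let $\bar\Gamma$ be the maximum of $\|\mathcal Y^+\|\,\||\mathcal Y|\|$ over the outer loops, and set it to infinity if some $\mathcal Y$ lacks full column rank.

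\begin{thm}\label{thm:B}
There are absolute constants $C_*,C,c>0$ with the following property. Let $A$ be real symmetric with $\|A\|\le1$, let $\delta=C_*s^{11/2}\bar\eps$, and assume
\[
s^6\bar\eps\,\bar\Gamma\le c,\qquad ms^{1/2}\hat\eps\le c,\qquad n\eps\le1 .
\]
Then Algorithm 3 completes $m$ steps with $\lceil m/s\rceil+1$ reductions. Its output is real and satisfies Paige's bounds with
\[
\eps_0=Cs^{3/2}\eps,\qquad\eps_1=C\bigl(s^{1/2}\eps_A+s^2\eps\bigr).
\]
\end{thm}

\paragraph{Remarks}
An outer loop uses $4s$ products with $A$, compared with $2s$ in \cite{CG}. The hypothesis on $\bar\Gamma$ is still linear. It involves a higher power of $s$ than in \cite{CG}, and it refers only to polynomials bounded on $[-1,1]$.

A sharper analysis of the algorithm in \cite{CG} could not remove the factor $\Gamma$. Work in binary arithmetic with rounding to nearest, and let $b$ be a power of two with $\eps/8\le b^2\le\eps/2$. Apply that algorithm with $s=2$, monomials and $v_1=e_1$ to the symmetric tridiagonal matrix with diagonal $(1,0,0,0)$ and off-diagonal $(b,1,1)$. Since $1+b^2$ rounds to $1$, the computed basis has columns
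\[
(1,0,0,0),\quad(1,b,0,0),\quad(1,b,b,0),\quad(1,2b,b,b),
\]
so $\Gamma\lesssim1/b$. The algorithm finds $\alpha_1=1$, $\beta_2=b$, $v_2=e_2$, $\alpha_2=0$, $\beta_3=1$ and $v_3'=(-b,-1/b,1/b,0)$. Summing from the right gives $v_3=e_3-be_1$. Hence $\|f_2\|=b\gtrsim\eps\Gamma$.

\subsection{Proof of Theorem~\ref{thm:B}}
Put $\mu=s^{7/2}\bar\eps$, so that $\delta=C_*s^2\mu$. The implied constants below do not depend on $C_*$. We take $C_*$ large, and then $c$ so small that $25s^{1/2}\delta\bar\Gamma\le1$. Since $\bar\Gamma\ge1$, we have $\delta\le1/25$, and $s^2\mu$ is small.

Let $M$ be symmetric with $\|M\|\le1$, and suppose $X_{j+1}=2MX_j-X_{j-1}+E_j$ with $X_{-1}=0$. Then
\begin{equation}\label{eq:cheb}
\begin{gathered}
X_j=U_j(M)X_0+\sum_{l<j}U_{j-1-l}(M)E_l,\\
\|X\|_F\le(s+1)^{3/2}\|X_0\|_F+s^2\|E\|_F,
\end{gathered}
\end{equation}
where $E=[E_0,\dots,E_{s-1}]$. The inequality follows from $\|U_j(M)\|\le j+1$ and Young's convolution inequality. A computed Chebyshev sequence of $A$ has $\|E\|_F\lesssim\bar\eps\|X\|_F$. If $\|X_0\|_F\lesssim1$, it therefore satisfies
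\begin{equation}\label{eq:raw}
\|X\|_F\lesssim s^{3/2},\qquad\|A\ul X-X\cB\|_F\lesssim s^{3/2}\bar\eps .
\end{equation}

We prove by induction that, at the start of each outer loop, the exact product $\tilde Y=WL$ satisfies
\begin{equation}\label{eq:inv}
\|\tilde Y_0-[v_i,v_{i-1}]\|_F+\|A\ul{\tilde Y}-\tilde Y\cB\|_F\lesssim\mu,\qquad\|W\|_F\|L\|_F\lesssim s^{7/2},
\end{equation}
and that the completed steps satisfy the claimed bounds. For the first loop, \eqref{eq:inv} follows from \eqref{eq:raw}.

\emph{The Cholesky factor.} Let $Y$ be the exact Chebyshev sequence of $A$ from $[v_i,v_{i-1}]$. By \eqref{eq:cheb}, $\|\tilde Y-Y\|_F\lesssim s^2\mu$ and $\|\tilde Y\|_F\lesssim s^{3/2}$. Let $Y_\delta$ be $\tilde Y$ stacked on $\delta I$. The matrix formed in line 1 is $Y_\delta^TY_\delta+O(\mu^2)$, because $(n+s)\eps^2s^7\lesssim\mu^2$. Its condition number is $O(s^3/\delta^2)$, which is small compared with $s^{-3/2}\eps^{-2}$. The factorization therefore succeeds, with backward error $O(\mu^2)$ \cite[Section 10.1]{H}. After rounding,
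\begin{equation}\label{eq:R}
\bigl|\|\cR y\|-\|Y_\delta y\|\bigr|\lesssim\mu\|y\|\qquad\text{for all }y.
\end{equation}
Hence $\|\cR^{-1}\|\le2/\delta$, $\|\cR\|_F\lesssim s^{3/2}$, and $\|\cR e_1\|,\|\cR e_2\|\le2$. The matrix $Q=Y_\delta\cR^{-1}$ satisfies $Q^TQ=I+O(\mu/\delta)$.

\emph{The recurrence matrix.} Since $\cR$ is nonsingular and triangular, the computed $\cH$ is a recurrence matrix. Its residual $\Delta=\cH\cR_1-\cR\cB$ satisfies
\[
\|\Delta\|_F\lesssim s\eps(1+\|\cH\|_F)\|\cR\|_F\lesssim\mu(1+\|\cH\|).
\]
Let $A'=\operatorname{diag}(A,\mathcal J)$, which is symmetric with norm at most one. Then
\[
A'\ul Q-Q\cH=\bigl(A'\ul{Y_\delta}-Y_\delta\cB-Q\Delta\bigr)\cR_1^{-1}=O\bigl((1+\|\cH\|)\mu/\delta\bigr).
\]
This bounds $\|\cH\|$. Multiplying by $\ul Q^T$ and using $\mu/\delta=1/(C_*s^2)$, we obtain
\begin{equation}\label{eq:H}
\|\cH\|\le2,\qquad\|\cH_1-M\|\le\frac1{8s^2},
\end{equation}
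where $M=\ul Q^TA'\ul Q/\|Q\|^2$ is symmetric and $\|M\|\le1$.

\emph{The generated basis.} By \eqref{eq:F},
\[
A\ul{(Z\cR)}-(Z\cR)\cB=F\cR_1+Z\Delta ,
\]
which has Frobenius norm $O(\mu\|Z\|)$. The first block of $Z\cR$ differs from $[v_i,v_{i-1}]$ by $O(\eps\|Z\|)$. Thus \eqref{eq:cheb} gives $\|Z\cR-\tilde Y\|\lesssim s^2\mu(1+\|Z\|)$. Multiplying by $\cR^{-1}$ gives $\|Z\|\le\|Q\|+O(1/C_*)(1+\|Z\|)$, so $\|Z\|\le3/2$. Combining these estimates with \eqref{eq:R} yields, for all $y$,
\begin{equation}\label{eq:two}
\|Yy\|\le\|\cR y\|+\delta\|y\|,\qquad\|\cR y\|\le\|Z\cR y\|+2\delta\|y\| .
\end{equation}

\emph{The inner loop.} We apply Lemma~\ref{lem:step} with $\zeta=3s^{1/2}$ and $\chi=4$. We must check that $\|w'\|\le2\|Zw'\|$ in every pass. Keep $i$ for the first index of the loop, and put $y=\cR^{-1}w'$. This vector is supported on its first $2s+1$ entries. Hence
\[
Yy=p(A)v_i+q(A)v_{i-1},\qquad\deg p\le s,\quad\deg q\le s-1,
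\]
where $y$ lists the coefficients of $p$ and $q$ in the basis $U_j$.

For $i>1$, write $q=-\beta_i\tilde q$ and $p=\tilde p+x\tilde q$. For $i=1$, the even columns of the initial $W$ vanish, so $\cR$ and $\cH$ have no entries linking odd and even indices. Then $q=0$, and we take $\tilde q=0$ and $\tilde p=p$. In both cases $Yy=\mathcal Ya$, where $a$ lists the coefficients of $\tilde p$ and $\tilde q$ in the basis $\psi_j$. The $U_j$ are orthonormal for a probability measure on $[-1,1]$. Using $\beta_i\le1.1$ and $\||\mathcal Y|\|\ge\|v_i\|\ge0.9$, we get
\[
\|y\|\le\|p\|_\infty+\|q\|_\infty\le2.1\|a\|_1\le5s^{1/2}\bar\Gamma\|Yy\|\le\frac{\|Yy\|}{5\delta}.
\]
The first inequality in \eqref{eq:two} now gives $4\delta\|y\|\le\|w'\|$, and the second gives $\|w'\|\le2\|Zw'\|$. So Lemma~\ref{lem:step} applies in every pass, with $\kappa_0\lesssim s^{3/2}\eps$ (as $n\eps\le1$) and $\kappa_1\lesssim s^{1/2}\hat\eps$. After each pass, Lemma~\ref{lem:P} supplies the bound on the next $\beta$ and the claimed error bounds.

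\emph{The next prediction.} In line 5 we have $L_{j+1}=2\mathcal KL_j-L_{j-1}+E_j$, with $\|E\|_F\lesssim s^{3/2}\eps\|L\|_F$ and $\|L_0\|_F\le6$. Split $L$ into top and bottom parts $L^t,L^b$, conformally with $\mathcal K$. By \eqref{eq:cheb} and \eqref{eq:H},
\[
\|L^t\|_F\le O(s^{3/2})+\tfrac14\|L^t\|_F+s^2\|E\|_F .
\]
The bottom part follows the recurrence of $\mathcal J$ with the additional forcing $2I_0^\circ\cH_2L_j^t$. Since $U_l(\mathcal J)I_0^\circ=I_l^\circ$ for $l\le s$, these terms contribute to distinct block rows of each $L_j^b$. Their total contribution to $L_j^b$ has norm at most $4\|L^t\|_F$. Hence
\[
\|L^b\|_F\lesssim s^{3/2}+s^{1/2}\|L^t\|_F+s^2\|E\|_F .
\]
Together these give $\|L\|_F\lesssim s^2+s^4\eps\|L\|_F$, so $\|L\|_F\lesssim s^2$.

By \eqref{eq:F} and \eqref{eq:raw}, $\|W\|_F\lesssim s^{3/2}$, and $AW-W\mathcal K$ without its last two columns has norm $O(s^{3/2}\bar\eps)$. The last two rows of $L_j$ vanish for $j<s$. The new $\tilde Y=WL$ satisfies
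\[
2A\tilde Y_j-\tilde Y_{j-1}-\tilde Y_{j+1}=2(AW-W\mathcal K)L_j-WE_j\qquad(0\le j<s),
\]
and these residuals have total Frobenius norm $O(s^{7/2}\bar\eps)=O(\mu)$. By \eqref{eq:coord}, $\tilde Y_0$ is within $O(s^{3/2}\eps)$ of the last two Lanczos vectors. This is \eqref{eq:inv} for the next loop. Its constants depend only on the numerical bounds \eqref{eq:H}, $\|Z\|\le3/2$ and $\chi=4$, so they are the same in every loop. This proves Theorem~\ref{thm:B}.\qed

\section{Accuracy of eigenvalues}\label{sec:eig}
Paige's convergence theory \cite{P80} takes the bounds of Section~\ref{sec:loc} as its input, as explained in \cite[Section 6]{CG}. It applies directly to Algorithm 3. For Algorithm 2, identify $\mathbb C^n$ with $\mathbb R^{2n}$ and take real parts of all inner products. This gives real Lanczos vectors for $\operatorname{diag}(A,A)$, which has the same eigenvalues as $A$.

For example, suppose $\sigma=\|A\|\in[\frac12,1]$. Our bounds then hold in Paige's scaling with $4\eps_0$ and $4\eps_1$. Put $\eps_2=4\sqrt2\max\{6\eps_0,\eps_1\}$, and assume $4m(3\eps_0+2\eps_1)\le1$ and $\eps_0<1/48$. Let $(\theta,q)$ be an eigenpair of $T_m$ with $\|q\|=1$. By \cite[Theorem 3.1]{P80},
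\[
\beta_{m+1}|e_m^Tq|\le\sqrt3\,m^2\sigma\eps_2\quad\Longrightarrow\quad\operatorname{dist}(\theta,\operatorname{spec}A)\le(m+1)^3\sigma\eps_2 .
\]
In \cite{CG}, $\eps_2$ contains a factor $\Gamma$. Under the hypotheses of either of our theorems, it does not.

Under the hypotheses of Theorem~\ref{thm:A}, Lemma~\ref{lem:nu} with $k=m$ also gives a statement of Greenbaum's type. The computed $T_m$ is the exact Lanczos matrix of a Hermitian matrix whose eigenvalues all lie within $3\tau$ of the spectrum of $A$.

\section{Conclusions}\label{sec:con}
The errors of an $s$-step Lanczos method are governed by the coordinates of the Lanczos vectors, and these can be far smaller than the condition number of the basis suggests. With complex vectors, a random or randomly perturbed start, and $O(\log(mn/\tau))$ bits, $m$ steps with local errors $O(\tau)$ need only $O(\log m)$ reductions, with high probability and for small $m\tau$. Under a hypothesis linear in $\eps\Gamma$, errors of order $\eps$ are attainable with one reduction per outer loop.

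We do not know whether one algorithm can combine unrestricted block size with errors of order $\eps$, or whether Theorem~\ref{thm:A} holds with real vectors of length $n$. The exponents in both theorems are unlikely to be sharp. An analysis of the coupled two-term conjugate gradient recurrences, and a practical study of the parameters $\tau$ and $\delta$, remain to be done.

\begin{thebibliography}{99}
\bibitem{BHR} Z. Bai, D. Hu, and L. Reichel, \emph{A Newton basis GMRES implementation}, IMA J. Numer. Anal., 14 (1994).
\bibitem{B} D. Bielich, J. Langou, S. Thomas, K. \'Swirydowicz, I. Yamazaki, and E. G. Boman, \emph{Low-synch Gram--Schmidt with delayed reorthogonalization for Krylov solvers}, arXiv:2104.01253.
\bibitem{C20} E. Carson, \emph{An adaptive $s$-step conjugate gradient algorithm with dynamic basis updating}, Appl. Math., 65 (2020).
\bibitem{CD} E. Carson and J. Demmel, \emph{Accuracy of the $s$-step Lanczos method for the symmetric eigenproblem in finite precision}, SIAM J. Matrix Anal. Appl., 36 (2015).
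\bibitem{CG} E. Carson and T. Gergelits, \emph{Mixed precision $s$-step Lanczos and conjugate gradient algorithms}, arXiv:2103.09210. Journal version, with I. Yamazaki, Numer. Linear Algebra Appl., 29 (2022).
\bibitem{CM} E. Carson and Y. Ma, \emph{On the backward stability of $s$-step GMRES}, arXiv:2409.03079.
\bibitem{Chen} T. Chen, \emph{A simple stability analysis of the Lanczos algorithm in finite precision arithmetic}, arXiv:2608.21268.
\bibitem{CC} T. Chen and E. Carson, \emph{Predict-and-recompute conjugate gradient variants}, arXiv:1905.01549.
\bibitem{ChG} A. T. Chronopoulos and C. W. Gear, \emph{$s$-step iterative methods for symmetric linear systems}, J. Comput. Appl. Math., 25 (1989).
\bibitem{DA} P. D'Ambra, M. Bernaschi, M. G. Carrozzo, and S. Thomas, \emph{Scalable $s$-step preconditioned conjugate gradient with Chebyshev basis and Gauss--Seidel Gram solve}, arXiv:2603.09790.
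\bibitem{F} T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa, \emph{Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices}, SIAM J. Sci. Comput., 42 (2020).
\bibitem{G} A. Greenbaum, \emph{Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989).
\bibitem{H} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
\bibitem{MV} J. Moser and A. P. Veselov, \emph{Discrete versions of some classical integrable systems and factorization of matrix polynomials}, Comm. Math. Phys., 139 (1991).
\bibitem{P76} C. C. Paige, \emph{Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix}, J. Inst. Math. Appl., 18 (1976).
\bibitem{P80} C. C. Paige, \emph{Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem}, Linear Algebra Appl., 34 (1980).
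\bibitem{P10} C. C. Paige, \emph{An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process}, SIAM J. Matrix Anal. Appl., 31 (2010).
\end{thebibliography}

\end{document}
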